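# Three Auxiliary Objectives Can Match Every End-Task Gradient Yet Save at Most a Constant Factor in End-Task Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of auxiliary learning assumes that one fixed mixture of auxiliary objectives has gradients close to those of the end-task. Methods such as AANG instead change the mixture during training. We ask whether a mixture that varies with the parameters is as useful as a fixed one. We consider bounded, Lipschitz, smooth non-convex losses on a compact convex set of arbitrary dimension. Access to the auxiliary objectives is free, and we count the end-task queries, with noise variance $\sigma^2$, needed to find an $\epsilon$-stationary point.

We construct three auxiliary objectives whose gradients contain the end-task gradient in their convex hull at every point, yet every randomized algorithm needs $\Omega(\epsilon^{-2}+\sigma^2\epsilon^{-4})$ queries. Projected SGD attains this rate without any auxiliary objective. Three is the smallest number for which this can happen. With two objectives, exact matching and unrestricted computation, the complexity is $\Theta(\log(1/\epsilon))$ without noise and $\widetilde\Theta(1+\sigma^2\epsilon^{-2})$ with noise, independently of the dimension.

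## 1 Introduction

Auxiliary learning tries to replace scarce end-task signal with plentiful signal from other objectives. Dery et al. (2023) automate this process with AANG, which generates many objectives and learns how to weight them. Their analysis assumes that the weighted auxiliary gradient is everywhere within $\Delta$ of the end-task gradient. It yields two prescriptions: make $\Delta$ small, and add auxiliary data.

The analysis and the algorithm use similarity differently. In the analysis, one weight vector must work at all parameter values. The algorithm adapts its weights using gradients at the current iterate, so it aims at weights that work at that iterate. It is natural to try to extend the theory to this weaker notion of similarity.

We determine how much such an extension can deliver. The generalization bound of Dery et al. depends on training length through the expected number of end-task steps per example, which is $\gamma T/N'=\lambda_eT/N_e$ in their notation. They observe that lowering $\lambda_e$ can leave the end-task untrained. We therefore ask how few end-task queries suffice to train it to stationarity when both prescriptions are taken to their limits: $\Delta=0$, and the auxiliary objectives are known completely.

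The answer has a threshold in the number $K$ of objectives. In the table, tildes hide logarithmic factors.

| Weights that reproduce the end-task gradient | Exact queries | Noisy queries |
|---|---|---|
| Fixed, any $K$ | $O(K\log(1/\epsilon))$ | $\widetilde O(K(1+\sigma^2\epsilon^{-2}))$ |
| Varying, $K=2$ | $\Theta(\log(1/\epsilon))$ | $\widetilde\Theta(1+\sigma^2\epsilon^{-2})$ |
| Varying, $K\ge3$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2}+\sigma^2\epsilon^{-4})$ |

The first row is a routine cutting-plane bound. The other two are our contributions. The lower bound in the last row covers every weighting rule, sampling schedule and pre-training procedure that accesses the end-task through values and gradients.

## 2 Related Work

**Auxiliary learning.** The uniform similarity assumption in AANG comes from Liu et al. (2021). Weighting by gradient alignment appears in Du et al. (2018), Lin et al. (2019) and META-TARTAN (Dery et al., 2022). Chayti and Karimireddy (2024) and Woodworth et al. (2023) prove savings in target gradients from a proxy with a similar Hessian. Shyam and Bullins (2026) prove lower bounds for biased derivative oracles. In our problem the algorithm has both an unbiased end-task oracle and full knowledge of several proxies.

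**Lower bounds for stationary points.** Carmon et al. (2020) and Arjevani et al. (2023) established the rates $\epsilon^{-2}$ and $\sigma^2\epsilon^{-4}$ without side information. Their constructions hide the directions of future gradients by a random rotation. We cannot do that, because at every point our gradient must lie in a triangle known in advance.

The closest results concern fixed dimension. Two recent preprints show that gradient descent is optimal in dimension at least seven (arXiv:2612.39689), and optimal up to logarithms in dimension at least six (arXiv:2612.42959). Bounded gradients in $\mathbb R^d$ lie in the convex hull of the gradients of $d+1$ linear functions. Instances in those dimensions thus correspond to seven or eight auxiliary objectives, which need not be bounded. We use three bounded objectives, prove that three is minimal, and also obtain the full stochastic rate.

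**Borrowed tools.** Our lower bounds reduce to a noisy form of the LeadingOnes search problem (Droste et al., 2006). Logarithmic complexity in one dimension is due to Chewi et al. (2023), and our lower bound for $K=2$ is a variant of that result. Our upper bound for $K=2$ uses a metric version of the Reeb graph. That this space is a tree is a special case of a factorization result of Wenger and Young (2014); we include a proof.

## 3 Two Notions of Task Similarity

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\Pi$ be the projection onto it. The end-task $f_e$ and the auxiliary objectives $f_1,\dots,f_K$ map $\Omega$ to $[0,1]$. Each is 1-Lipschitz and 1-smooth, meaning that its gradient is 1-Lipschitz. For $w$ in the probability simplex, write $f_w=\sum_kw_kf_k$.

**Assumption A.1 (static similarity).** There is a $w$ such that $\|\nabla f_w(\theta)-\nabla f_e(\theta)\|\le\Delta$ for all $\theta$.

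**Assumption A.2 (pointwise similarity).** For every $\theta$ there is a $w$ such that $\|\nabla f_w(\theta)-\nabla f_e(\theta)\|\le\Delta$.

A.1 is the assumption of Dery et al., applied to the best mixture. A.2 exchanges its quantifiers.

**Auxiliary learning with end-task queries.** The algorithm knows $\Omega,f_1,\dots,f_K$ and may compute with them freely. A query at $\theta\in\Omega$ returns an unbiased estimate of $(f_e(\theta),\nabla f_e(\theta))$, with fresh noise of total variance at most $\sigma^2$. Evaluations used to tune task weights count as queries. The goal is an *$\epsilon$-stationary point*:
$$\|\theta-\Pi(\theta-\nabla f_e(\theta))\|\le\epsilon .$$

Let $Q_K(\epsilon,\sigma,\Delta)$ be the smallest query budget with which a randomized algorithm succeeds with probability $2/3$ on every instance satisfying A.2, in every finite dimension.

## 4 The Impact of Varying Weights on End-task Queries

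Throughout, $\epsilon$ is below a sufficiently small absolute constant, $\sigma\ge0$ is arbitrary, and implied constants are absolute.

**Theorem 4.1 (Three objectives).** *For every $K\ge3$ and every $\Delta\ge0$,*
$$Q_K(\epsilon,\sigma,\Delta)=\Theta\big(\epsilon^{-2}+\sigma^2\epsilon^{-4}\big).$$
*The upper bound is attained without using the auxiliary objectives. The same rate holds for $K=2$ when $\Delta\ge C_*\epsilon$, for an absolute constant $C_*$.*

*Proof.* See Appendix B. ∎

**Theorem 4.2 (Two objectives, exact matching).** *Let $n_\epsilon=(1+\sigma^2\epsilon^{-2})\log(1/\epsilon)$. Then*
$$\Omega(n_\epsilon)\le Q_2(\epsilon,\sigma,0)\le O\big(n_\epsilon\log\log(1/\epsilon)\big).$$
*Without noise, $Q_2(\epsilon,0,0)=\Theta(\log(1/\epsilon))$.*

*Proof.* See Appendix C. ∎

**Proposition 4.3 (Fixed weights).** *Under A.1 with $\Delta\le\epsilon/4$, an $\epsilon$-stationary point can be found from $O(K\log(1/\epsilon))$ end-task gradient estimates of accuracy $\epsilon/8$.*

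*Proof.* See Appendix A.2. ∎

These results have two consequences for the analysis of auxiliary learning.

- **(C₁)** Perfect gradient matching by adaptive weights does not by itself imply a better worst-case rate than training on the end-task alone.
- **(C₂)** With three objectives and $\Delta=0$, replacing A.1 by A.2 raises the noiseless cost exponentially, from $O(\log(1/\epsilon))$ to $\Theta(\epsilon^{-2})$.

## 5 End-task Aware Search with Two Objectives

Suppose $K=2$ and $\Delta=0$. Then $f_e-(f_1+f_2)/2$ can change along a path only when $f_2-f_1$ changes. Measuring paths by the variation of $f_2-f_1$ collapses $\Omega$ to a tree, and the unknown part of the end-task becomes a function on that tree.

The tree can be very large. However, the auxiliary objectives single out at most two candidate descent directions at each of its points. This lets us find a short interval that descent cannot leave, without querying the end-task.

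**Algorithm 1** (details in Appendix C)

1. From $f_1$ and $f_2$, construct the interval and a parameter vector for each of its points.
2. Bisect the interval using end-task gradients, until the unknown mixing weight is nearly constant on what remains.
3. Bisect over that weight.

The algorithm stops as soon as a queried point passes a stationarity test.

## 6 Why Do Three Objectives Fail?

A third objective gives the end-task a second degree of freedom, which it can use to steer. Our instance has a clock $t$ and a memory $y$ that stores a path in a binary tree. As the clock advances, the end-task steers the memory along a hidden path of length $N\asymp\epsilon^{-2}$. After a wrong turn, it pushes the clock backwards. Stationarity is possible only at the end of the hidden path.

Locally, the unknown part of the loss depends on just two known functions: the clock and a function $R$. When the memory is unambiguous, $R$ records the current turn. When the memory is ambiguous, $R$ is large and switches off all dependence on the ambiguous turns. This keeps the loss smooth and its gradient inside a known triangle.

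## 7 Limitations and Conclusion

Our results concern worst-case oracle complexity. They do not contradict the stability theorem or the experiments of Dery et al. The regularity assumptions apply to the objectives, while the oracle noise only has bounded variance. The hard instance for Theorem 4.1 has dimension exponential in $\epsilon^{-2}$, and Algorithm 1 is efficient only in its use of the end-task. We leave open the case $K=2$ with $0<\Delta<C_*\epsilon$.

Within this model, the benefit of exact similarity survives the passage from fixed to varying weights for two objectives, and is lost for three. A better worst-case rate for larger search spaces requires assumptions beyond pointwise gradient matching.

## Appendix A: General Tools

The letter $C$ denotes an absolute constant that may change between occurrences.

### A.1 Relevant Facts

**Gradient estimation.** A gradient can be estimated to accuracy $\epsilon$, with failure probability $\delta$, using $O((1+\sigma^2\epsilon^{-2})\log(1/\delta))$ queries. Form $O(\log(1/\delta))$ batch means, each accurate to $\epsilon/3$ with probability $3/4$. Return one that is within $2\epsilon/3$ of more than half of them. If $\sigma=0$, one query suffices.

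**Projected SGD** (Ghadimi et al., 2016). For $\theta'=\Pi(\theta-\hat g)$, smoothness and the projection inequality give
$$f_e(\theta')\le f_e(\theta)-\tfrac14\|\theta'-\theta\|^2+\|\hat g-\nabla f_e(\theta)\|^2 .$$
Sum this over $O(\epsilon^{-2})$ steps with batches of size $O(1+\sigma^2\epsilon^{-2})$. By Markov's inequality, a uniformly chosen iterate is $\epsilon$-stationary with probability $2/3$.

### A.2 Proof of Proposition 4.3

Let $w^*$ satisfy A.1. Maintain a convex set of weights, initially the simplex. In each round, take its centroid $\bar w$ and a minimizer $\theta$ of $f_{\bar w}$. Estimate $\nabla f_e(\theta)$ by $\hat g$, and set $h=\hat g-\nabla f_{\bar w}(\theta)$.

If $\|h\|\le3\epsilon/4$, then $\theta$ is $\epsilon$-stationary. Otherwise keep only the weights with $\langle\nabla f_w(\theta)-\nabla f_{\bar w}(\theta),h\rangle\ge0$.

For any $w'$ in the simplex, the weight $w=(1-\epsilon/8)w^*+(\epsilon/8)w'$ satisfies $\|\nabla f_w(\theta)-\hat g\|\le5\epsilon/8<\|h\|$, so it is kept. These weights have relative volume $(\epsilon/8)^{K-1}$. A cut through the centroid keeps at most a fraction $1-1/e$ of the volume (Grünbaum, 1960). Hence there are $O(K\log(1/\epsilon))$ rounds. ∎

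### A.3 Searching for a Hidden String

**Lemma A.1.** *Let $\{f^s:s\in\{\pm1\}^N\}$ be end-tasks with a common domain and common auxiliary objectives, where $N$ exceeds an absolute constant. Let $b:\Omega\to\{\pm1\}^N$ be a fixed map, and let $\ell$ be the length of the common prefix of $b(\theta)$ and $s$. Suppose that:*

1. *$(f^s(\theta),\nabla f^s(\theta))$ is a function $r(\theta,\ell)$ of $\theta$ and $\ell$ alone;*
2. *the differences $r(\theta,\ell+1)-r(\theta,\ell)$ have norm at most $\rho$ and lie in a subspace of dimension at most three that depends only on $\theta$;*
3. *every $\epsilon$-stationary point of $f^s$ has $b(\theta)=s$.*

*Then finding an $\epsilon$-stationary point requires $\Omega(N(1+\sigma^2/\rho^2))$ queries.*

*Proof.* Draw $s$ uniformly. Suppose the algorithm makes $n$ queries, and regard its output as query $n+1$.

*Exact oracle.* After each query, reveal the first $\min(\ell+1,N)$ bits of $s$. These determine the answer, and the unrevealed bits remain uniform. Each query reveals at most two new bits in expectation. The success probability is thus at most $2(n+1)/N$, so $n=\Omega(N)$.

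*Noisy oracle.* Add Gaussian noise with variance $\sigma^2/3$ per coordinate in the subspace from condition 2. Let $P$ be the joint law of $s$, the random seed and the answers. Let $P^j$ be the law when the answers use $\min(\ell,j)$ in place of $\ell$. Write $\ell_q$ for the prefix length at query $q$, and put $p_j(q)=P(\ell_q\ge j)$.

By the chain rule, $\mathrm{KL}(P\|P^j)$ restricted to everything before answer $q$ is at most
$$\mathcal K_j(q)=\frac{3\rho^2}{2\sigma^2}\sum_{q'<q}\mathbb E_P(\ell_{q'}-j)_+^2
=\frac{3\rho^2}{2\sigma^2}\sum_{q'<q}\sum_{k\ge1}(2k-1)\,p_{j+k}(q').$$
Squared Hellinger distance is at most KL divergence. So every event $E$ determined before answer $q$ satisfies
$$\big|\sqrt{P(E)}-\sqrt{P^j(E)}\big|\le\sqrt{\mathcal K_j(q)}.$$

Under $P^j$, the bits $s_{>j}$ are independent of the pair formed by $s_{\le j}$ and the queries. Hence $P^j(\ell_q\ge j+3)\le\frac18P^j(\ell_q\ge j)$. Changing measure twice gives $\sqrt{p_{j+3}}\le\sqrt{p_j/8}+2\sqrt{\mathcal K_j}$, and so
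$$p_{j+3}(q)\le\tfrac14p_j(q)+8\mathcal K_j(q).$$

Put $\Phi(q)=\sum_{j\ge0}2^{j/3}p_j(q)$. Multiply the last inequality by $2^{(j+3)/3}$ and sum over $j$. Since $\sum_k(2k-1)2^{-k/3}$ converges,
$$\Phi(q)\le4+\tfrac12\Phi(q)+\frac{C\rho^2}{\sigma^2}\sum_{q'<q}\Phi(q').$$
By induction, $\Phi(n+1)\le8\exp(C\rho^2n/\sigma^2)$. The success probability is at most $2^{-N/3}\Phi(n+1)$, so $n=\Omega(N\sigma^2/\rho^2)$.

Both oracles are admissible, so both bounds hold. ∎

## Appendix B: Lower Bound for Three Objectives

### B.1 Definitions

We work at a convenient scale and normalize in B.4.

**Domain.** A node is a string $\nu$ over $\{\pm1\}$ of length at most $N$. There is a coordinate $y_\nu$ for each nonempty node, and we set $y_\emptyset=1$. Define
$$\mathcal P=\{y\ge0:\ y_{\nu+}+y_{\nu-}\le y_\nu\text{ whenever }|\nu|<N\},\qquad \Omega_0=[0,6N]\times\mathcal P .$$
Write points of $\Omega_0$ as $(t,y)$. Let $y_j$ be the block of coordinates at level $j$. Its entries sum to at most one. Put
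$$\delta_j=1-\|y_j\|^2\in[0,1],\qquad v_j=\sum_{|\nu|=j-1}y_\nu(y_{\nu+}-y_{\nu-})\in[-1,1].$$

Let $b(y)$ be the leaf reached by always moving to the heavier child, with ties resolved as $+$. Level $j$ is *decided* if some node at that level has $y_\nu>1/2$. In that case, the first $j$ bits of $b$ equal $\nu$ in a neighborhood of $y$.

**Scalar functions.** Let $\kappa$ and $c$ vanish on $(-\infty,0]$ and have derivatives
$$\kappa'(\tau)=8\min\{(\tau-1)_+,1\},\qquad c'(\tau)=2\min\{(\tau-2)_+,\,1,\,(10-\tau)_+\}.$$
Then $c$ is bounded, $c\ge1$ on $[3,\infty)$, $c'=2$ on $[3,9]$, and $c\le4c'$ on $[0,6]$. Fix smooth functions $m,\chi,\zeta$ with values in $[0,1]$ such that:

- $m=0$ on $(-\infty,4]$ and $m=1$ on $[5,\infty)$;
- $\chi=1$ on $(-\infty,3/2]$ and $\chi=0$ on $[2,\infty)$;
- $\zeta=1$ on $[1,5]$, and its support lies in $(0,6)$.

**Known functions.** Let $t_j=6(j-1)$, $c_j=c(t-t_j)$ and $\eta=1/200$. For a large absolute constant $A$, define
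$$v=\sum_{j=1}^N\zeta(t-t_j)v_j,\qquad R=v+108\sum_{j=1}^Nc_j\delta_j^2,\qquad a=A\sum_{j=1}^Nc_j\delta_j+\eta\|y\|^2-t .$$
Note that $|v|\le1$ and $R\ge-1$.

**End-tasks.** For $\tau>1$, put
$$G(\tau,R)=m(\tau)\kappa(\tau)\chi(R/\tau),\qquad H_\pm(\tau,R)=(1-m(\tau))\kappa(\tau)\chi(R/\tau)\,\frac{1\mp R}{2},$$
and let both vanish for $\tau\le1$. Given $s\in\{\pm1\}^N$, let $\ell$ be the length of the common prefix of $s$ and $b(y)$. Define $f^s=a+W$, where
$$W=\sum_{j=1}^N\Big(\mathbf 1[\ell=j-1]\,G(t-t_j,R)+\mathbf 1[\ell\ge j-1]\,H_{s_j}(t-t_j,R)\Big).\tag{1}$$
The $G$ terms sum to $G(t-6\ell,R)$, and at most one $H$ term is nonzero.

### B.2 Smoothness and Similarity

**Lemma B.1.** *Near each point of $\Omega_0$, $W$ is a function of $(t,R)$ with Lipschitz gradient. Its partial derivatives satisfy $|W_t|,|W_R|\le M$, for an absolute constant $M$ independent of $A$. In particular,*
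$$\nabla f^s=\nabla a+W_t\nabla t+W_R\nabla R.\tag{2}$$
*The functions $a,t,R,f^s$ have magnitude $O(N)$, gradient norm $O(\sqrt N)$ and smoothness $O(1)$. Conditions 1 and 2 of Lemma A.1 hold with $\rho=O(1)$.*

*Proof.* Suppose level $j$ is undecided and $\tau=t-t_j\ge3$. Then $\delta_k\ge1/2$ for all $k\ge j$. At least $\lfloor(\tau-3)/6\rfloor+1\ge\tau/9$ of these levels have $c_k\ge1$. Therefore
$$R\ge3\tau-1>2\tau.\tag{3}$$

Consider the indicators in (1).

- The indicator $\mathbf 1[\ell=j-1]$ is locally constant if level $j$ is decided. Otherwise its multiplier vanishes nearby, either because $t-t_j<4$ or by (3).
- The indicator $\mathbf 1[\ell\ge j-1]$ is locally constant if $j=1$ or level $j-1$ is decided. Otherwise its multiplier vanishes nearby, either because $t-t_j<1$ or by (3) at level $j-1$.

So all the indicators can be treated as constants locally.

The functions $H_\pm$ vanish unless $1\le\tau\le5$ and $R\le10$. Derivatives of $\chi(R/\tau)$ vanish unless $3\tau/2\le R\le2\tau$, and $\kappa(\tau)\le8\tau$. Hence each $F\in\{G,H_\pm\}$ satisfies, almost everywhere on $R\ge-1$,
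$$|F_\tau|,\ |F_R|,\ |F_{\tau\tau}|\le C,\qquad |F_{\tau R}|,\ |F_{RR}|\le\frac{C}{2+R}.\tag{4}$$
This gives $M$ and (2).

The $\delta_j$ depend on disjoint blocks. At any $t$, only boundedly many $c_j$ are varying, and $v$ involves at most two blocks. So $a$ and $R$ are $O(1)$-smooth, and
$$\|\nabla R\|^2\le C+C\sum_jc_j\delta_j^2\le C(2+R).\tag{5}$$
By (4), (5) and the chain rule, $W$ is locally $O(1)$-smooth. It is then globally so, because $\Omega_0$ is convex. The bounds on values and gradients follow from the definitions and (5).

For condition 1, note that (1) uses $s_j$ only when $\ell\ge j-1$. In that case $s_j$ is determined by $b(y)$ and $\ell$.

For condition 2, the $H$ term has bounded value and gradient. Changing $\ell$ by one changes $G(t-6\ell,R)$ and $G_\tau$ by $O(1)$. It changes $G_R\nabla R$ by $O(1)$, by (4) and (5). All differences lie in the span of $(1,0)$, $(0,\nabla t)$ and $(0,\nabla R)$. ∎

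### B.3 Stationary Points Reveal the Hidden String

**Lemma B.2.** *There are absolute constants $A$ and $\epsilon_0\in(0,0.1]$ with the following property. If $\theta=(t,y)\in\Omega_0$ satisfies*
$$\langle\nabla f^s(\theta),\theta'-\theta\rangle\ge-\epsilon_0\|\theta'-\theta\|\quad\text{for all }\theta'\in\Omega_0,\tag{6}$$
*then $y_s\ge0.9$.*

*Proof.* We choose $A$ first and $\epsilon_0$ second. In this proof, $C$ and $O(\cdot)$ do not depend on $A$. We write $o(1)$ for quantities that tend to zero with $\epsilon_0$ at fixed $A$, uniformly in $N$, $s$ and $\theta$.

Choose $i\in\{1,\dots,N\}$ with $\tau=t-t_i\in[0,6]$. Differentiating gives
$$\partial_tf^s=-1+W_t+W_R\,\partial_tv+\Sigma,\qquad \Sigma=\sum_jc_j'\delta_j(A+108W_R\delta_j),$$
$$\nabla_{y_j}f^s=-2\alpha_jy_j+W_R\nabla_{y_j}v,\qquad \alpha_j=c_j(A+216W_R\delta_j)-\eta.$$
Take $A\ge432M$, so that both parenthesized factors lie in $[A/2,3A/2]$. By (6), $\partial_tf^s\le\epsilon_0$ if $t>0$, and $\partial_tf^s\ge-\epsilon_0$ if $t<6N$. The first inequality gives
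$$\sum_jc_j'\delta_j\le C/A,\tag{7}$$
which also holds trivially at $t=0$.

*Step 1: remove the levels deeper than $i$.* For $j>i$ we have $\nabla_{y_j}f^s=2\eta y_j$. Let $y'\in\mathcal P$ vanish on those levels, and put $d=y'-y$. From (6) and the inequality $2\eta x^2-\epsilon_0x\ge-\epsilon_0^2/(8\eta)$,
$$\sum_{j\le i}\langle\nabla_{y_j}f^s,d_j\rangle\ge-\epsilon_0\sum_{j\le i}\|d_j\|-\frac{\epsilon_0^2}{8\eta}.\tag{8}$$

*Step 2: the earlier levels store a single path.* Let $k=i$ if $\tau\ge3$, and $k=i-1$ otherwise. We claim that some node $\nu$ at level $k$ satisfies
$$\sum_{j\le k}e_j=o(1),\qquad\text{where } e_j=1-y_{\nu_{\le j}}.\tag{9}$$
This is trivial if $k=0$. Otherwise $c_k'=2$, so (7) gives $\delta_k\le C/A$. The heaviest node $\nu$ at level $k$ has $y_\nu\ge\|y_k\|^2$. Hence $e_j\le e_k\le C/A$ for all $j\le k$.

Let $y'$ equal one on the prefixes of $\nu$. If $k<i$, let it agree with $y$ on the two children of $\nu$. Set all other coordinates to zero. Then $y'\in\mathcal P$. For $j\le k$ and large $A$,
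$$\|d_j\|\le2e_j,\qquad \langle y_j,d_j\rangle\ge e_j-2e_j^2\ge e_j/2,\qquad \alpha_j\ge A/4.$$
If $k<i$, then $\|d_i\|\le e_k$ and $|\alpha_i\langle y_i,d_i\rangle|\le CAe_k^2\le Ce_k$. The terms involving $\nabla v$ contribute at most $Ce_k$.

The left side of (8) is therefore at most $-(A/4-C)\sum_{j\le k}e_j$. Its right side is at least $-3\epsilon_0\sum_{j\le k}e_j-o(1)$. For large $A$, this proves (9).

*Step 3: simplify the clock derivative.* Since $\delta_j\le2e_j$, we have $\sum_{j\le k}\delta_j=o(1)$. Also $c_i\delta_i^2\le4c_i'\delta_i\le C/A$ by (7). Thus
$$R=v+O(1/A)+o(1)<3/2,$$
and every factor $\chi$ in (1) equals one near $\theta$. It follows that $W_R$ can be nonzero only if $1<\tau<5$, where $\partial_tv=0$. Hence
$$\partial_tf^s=-1+W_t+\Sigma,\qquad 0\le\Sigma\le2Ac_i'\delta_i+o(1).\tag{10}$$

If $\ell<i-1$, then $W=\kappa(t-6\ell)$ and $\partial_tf^s\ge7$, which is impossible. So $\ell\ge i-1$, and
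$$W=\kappa(\tau)\big[(1-m(\tau))\,\omega+m(\tau)\mathbf 1[\ell=i-1]\big],\qquad \omega=\frac{1-s_iR}{2}.$$

*Step 4: examine the current level.* Let $p=y_{s_{\le i}}$, and let $q$ be the coordinate of its sibling. By (9), $s_iv_i=p-q+o(1)$ and $\|y_i\|^2=p^2+q^2+o(1)$.

**Case $\tau\le1.1$.** Here $c_i'=0$, $\kappa'\le0.8$ and $\omega\le1.01$. So (10) gives $\partial_tf^s\le-0.1$, a contradiction.

**Case $1.1<\tau<3$.** Here $m=0$ and $\omega=(1-p+q)/2+O(1/A)+o(1)$. If $\tau\ge2$ and $p-q\le1/2$, then $W_t=8\omega\ge3/2$, a contradiction. So either $\tau<2$ or $p>1/2$.

Apply (8) with $y'$ the indicator of the prefixes of $s_{\le i}$. Since $W_R=-\kappa(\tau)s_i/2$, the left side equals
$$-2\alpha_i(p-p^2-q^2)-\tfrac12\kappa(\tau)(1-p+q)+o(1).$$
The first term is at most $2\eta(1-p)$. For $\tau<2$, this holds because $\alpha_i=-\eta$. For $p>1/2$, it holds because $\alpha_i\ge-\eta$ and $0\le p-p^2-q^2\le1-p$.

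As $\kappa(\tau)/2-2\eta\ge0.01$, inequality (8) forces $1-p=o(1)$. Then $\delta_i=o(1)$ and $\omega=o(1)$. So $\partial_tf^s=-1+o(1)$, a contradiction.

**Case $3\le\tau\le6$.** Now (9) covers level $i$. Hence $\Sigma=o(1)$, and $\omega=\mathbf 1[\ell=i-1]+o(1)$ whenever $\tau\le5$. Therefore
$$\partial_tf^s=-1+8\cdot\mathbf 1[\ell=i-1]+o(1).$$
This is compatible with (6) only if $t=6N$ and $\ell=N$. Then (9) gives $y_s=1-o(1)$. ∎

### B.4 Proof of Theorem 4.1

The upper bound is projected SGD (Appendix A.1).

For the lower bound, fix a triangle with vertices $(p_k,q_k)$, $k=1,2,3$, that contains $[-M,M]^2$. Define
$$f_k=a+p_kt+q_kR .$$
These functions do not depend on $s$. By (2), $\nabla f^s$ is a convex combination of their gradients at every point.

By Lemma B.1, there is an absolute constant $B\ge1$ such that all the $f_k$ and $f^s$ have magnitude at most $BN/2$, gradient norm at most $B\sqrt N$ and smoothness at most $B$. Take $N=\lfloor(\epsilon_0/(2B\epsilon))^2\rfloor$. Replace each function $f$ by
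$$\theta\mapsto\frac12+\frac{f(\sqrt N\theta)}{BN}\qquad\text{on }\Omega=\Omega_0/\sqrt N .$$
The rescaled functions satisfy the requirements of Section 3, and A.2 holds with $\Delta=0$.

Let $\theta$ be $\epsilon$-stationary for the rescaled end-task $f_e$, and put $\theta^+=\Pi(\theta-\nabla f_e(\theta))$. The projection inequality and smoothness give
$$\langle\nabla f_e(\theta^+),\theta'-\theta^+\rangle\ge-2\epsilon\|\theta'-\theta^+\|\quad\text{for all }\theta'\in\Omega.$$
Since $2\epsilon B\sqrt N\le\epsilon_0$, the point $\sqrt N\theta^+$ satisfies (6). It is within $\epsilon\sqrt N\le0.1$ of $\sqrt N\theta$. By Lemma B.2, the latter point has $y_s\ge0.8$, so $b=s$ there.

Lemma A.1 now applies with $\rho=O(N^{-1/2})=O(\epsilon)$ and gives $\Omega(\epsilon^{-2}+\sigma^2\epsilon^{-4})$. Repeating an objective covers $K>3$, and increasing $\Delta$ only enlarges the class.

For $K=2$, use $a\pm MR$, enlarging $B$ if necessary. By (2), the only unmatched part of the gradient is $W_t\nabla t$. After rescaling, its norm is at most $M/(B\sqrt N)\le C_*\epsilon$. ∎

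## Appendix C: Bounds for Two Objectives

### C.1 The Tree

Put $a_0=(f_1+f_2)/2$, $u=(f_2-f_1)/2$ and $g=f_e-a_0$. With $\Delta=0$, Assumption A.2 says that
$$\nabla g(x)=\mu_e(x)\nabla u(x)\quad\text{for some }\mu_e(x)\in[-1,1].$$

Let $D(x,x')$ be the infimum of the total variation of $u$ over polygonal paths in $\Omega$ from $x$ to $x'$. Identify points at distance zero, and call the resulting metric space $X$. It is a compact length space, hence geodesic. Both $u$ and $g$ define 1-Lipschitz functions on $X$. We use the same letter for a point of $\Omega$ and its image in $X$.

**Lemma C.1.** *Every path in $X$ contains every geodesic between its endpoints. Thus $X$ is an $\mathbb R$-tree.*

*Proof.* Suppose $z$ lies on a geodesic from $o$ to $o'$, and some path between them avoids $z$. Approximating that path gives a polygonal path in $\Omega$ from $o'$ to $o$ on which $D(z,\cdot)\ge2h$, for some $h>0$. Close it to a loop with polygonal paths from $o$ to $z$ and from $z$ to $o'$, each with variation within $h$ of the infimum.

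Consider the Lipschitz map
$$\Psi=\big(D(o,\cdot)-D(o,z),\ D(z,\cdot)\big):\Omega\to\mathbb R^2.$$
By the triangle inequality, the three parts of the loop map into the half-planes
$$\Psi_2\ge2h,\qquad\Psi_2+\Psi_1\le h,\qquad\Psi_2-\Psi_1\le h,$$
respectively. The image loop therefore winds once around the open triangle that these half-planes omit.

Since $\Omega$ is convex, the loop bounds a cone made of finitely many flat triangles. The image of this cone must contain the omitted triangle. But on each flat triangle, wherever $\Psi$ is differentiable, $|\partial_d\Psi_i|\le|\partial_du|$ for every tangent direction $d$. Its Jacobian therefore vanishes almost everywhere. By the area formula, the image has measure zero, a contradiction. ∎

### C.2 Descent Directions

We will find a $6\epsilon$-stationary point, which suffices after rescaling $\epsilon$.

Let $X'$ be the finite subtree spanned by a finite $(\epsilon^2/10)$-net of $X$. For a vector $\xi$ with $\|\xi\|\le\epsilon$, define
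$$a=a_0+\langle\xi,\cdot\rangle,\qquad \phi(z)=\min_{x\in\Omega}\{a(x)+2D(x,z)\}.$$
The function $\phi$ is 2-Lipschitz on $X$. Call a minimizer $x$ a *witness* of $z$, and call it *tight* if $D(x,z)=0$.

Choose $\xi$ so that each of the finitely many vertices of $X'$ has a unique witness. Almost every $\xi$ works, because the minimum is concave in $\xi$ and every minimizer is a supergradient.

For $\mu\in[-1,1]$, put
$$x_\mu=\Pi\big(x-\nabla a(x)-\mu\nabla u(x)\big).$$
Say that $\mu$ *moves* $x$ if $\|x_\mu-x\|>\epsilon$. A point moved by no $\mu$ is $2\epsilon$-stationary and can be returned without any query. We may therefore assume that every point is moved by some $\mu$.

A *branch* at $z$ is a component of $X\setminus\{z\}$. A witness $x$ of $z$ *points into* a branch if that branch contains $x_\mu$ for some $\mu$ that moves $x$. All these notions depend only on $\Omega,f_1,f_2$ and $\xi$.

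**Lemma C.2.** *Let $x$ be a witness of $z\in X'$, and let $\mu$ move $x$.*

1. *The point $x_\mu$ lies in a branch at $z$ that meets $X'$. If $\mu=\mu_e(x)$, then $\phi+g$ is below its value at $z$ throughout the geodesic $(z,x_\mu]$.*
2. *If $x$ is not tight, it points only into the branch containing $x$. Moreover, $\phi+g$ is below its value at $z$ throughout $(z,x]$.*
3. *If $x$ is tight, then $u$ is an isometry on an initial piece of $[z,x_\mu]$. On that piece, $dg/du$ is $27\epsilon^{-2}$-Lipschitz and equals $\mu_e(x)$ at $z$. The witness points into at most one branch where $u$ initially increases and at most one where it initially decreases.*

*Proof.* Let $\gamma=\mu u$. If $\mu=\mu_e(x)$, we may instead take $\gamma=g$. In either case, $\gamma$ is 1-Lipschitz on $X$ and $a+\gamma$ is 1-smooth on $\Omega$. Put $F=\phi+\gamma$.

For $z'\in[z,x]$, using $x$ in the definition of $\phi(z')$ gives
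$$F(z')\le F(z)-D(z,z').\tag{11}$$
This holds for every 1-Lipschitz $\gamma$. Similarly, $(a+\gamma)(x)\le F(z)$. For $x'=x+t(x_\mu-x)$ with $0<t\le1$, the projected descent inequality gives
$$F(x')\le(a+\gamma)(x')\le F(z)-t\epsilon^2/2.\tag{12}$$

Follow the geodesic from $z$ to $x$, then the segment from $x$ to $x_\mu$. After its start, this path has $F<F(z)$, so it stays in one branch. By Lemma C.1 it contains $[z,x_\mu]$. Since $F$ is 3-Lipschitz, $D(z,x_\mu)\ge\epsilon^2/6$, so the branch contains a net point. This proves part 1. Together with (11) for $\gamma=g$, it also proves part 2.

Now suppose $x$ is tight, and let $d$ be the unit vector along $x_\mu-x$. The projection inequality and the minimality of $x$ give
$$\partial_da+\mu\,\partial_du<-\epsilon,\qquad \partial_da+2|\partial_du|\ge0.$$
Thus $|\partial_du|>\epsilon/3$ on an initial piece of the segment. This piece maps to a geodesic on which $u$ is an isometry.

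On it, $dg/du=\partial_dg/\partial_du\in[-1,1]$. Since $g$ is 2-smooth and $u$ is 1-smooth, this ratio is $9/\epsilon$-Lipschitz in Euclidean length, and hence $27/\epsilon^2$-Lipschitz in $u$.

Finally, suppose two such directions $d,d'$ give the same sign of the derivative of $u$. For small $t>0$, the function $u-u(x)$ does not vanish on the segment from $x+td$ to $x+td'$. That segment avoids $z$, so the two directions enter the same branch. ∎

### C.3 An Interval That Descent Cannot Leave

**Lemma C.3.** *Without querying the end-task, one can choose a geodesic $I\subset X$ of length at most one and witnesses $x(z)$, $z\in I$, such that:*

- *each $x(z)$ points only into branches that meet $I$;*
- *$u$ is an isometry on $I$, and $\psi=dg/du$ is $27\epsilon^{-2}$-Lipschitz there;*
- *$\mu_e(x(z))=\psi(z)$ whenever $x(z)$ is tight.*

*Proof.* From each vertex of $X'$, draw an arrow along each edge into which its unique witness points. By Lemma C.2, each vertex has one or two outgoing arrows. Take a strongly connected component with no outgoing arrow. In a tree, all edges of such a component carry arrows in both directions. Its degrees are therefore at most two, and it spans a path $S$ of positive length.

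Every witness of every $z\in S$ points only along $S$. At vertices this holds by construction. Inside edges it follows from Lemma C.2(1).

Identify $S$ with $[0,|S|]$. Let $Z_-$ be the set of points having a witness that does not point right. Define $Z_+$ in the same way with left in place of right. Then $0\in Z_+$ and $|S|\in Z_-$.

Both sets are closed. Indeed, the set of pairs $(z,x)$ with $x$ a witness of $z$ is compact. Pointing right means that, for some $\mu$, we have $\|x_\mu-x\|>\epsilon$ and the projection of $x_\mu$ onto $S$ exceeds $z$. This is an open condition on $(z,x)$, and so is pointing left.

Let $z_R=\min Z_-$, and let $x(z_R)$ be a witness that points only left. Then $z_R>0$. This witness is tight. Otherwise, for $z$ slightly left of $z_R$,
$$a(x(z_R))+2D(x(z_R),z)=\phi(z_R)-2D(z,z_R)\le\phi(z).$$
It would then be a non-tight witness of $z$ pointing only left, contradicting the minimality of $z_R$. So Lemma C.2(3) applies on some interval $[z_R-2h,z_R]\subset S$, where $h>0$ does not depend on $f_e$.

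Let $z_L=\max\big(Z_+\cap[0,z_R-h]\big)$, and let $x(z_L)$ be a witness that points only right. At any $z\in(z_L,z_R-h]$, every witness points both ways. By Lemma C.2 it is tight, $u$ increases on one side and decreases on the other, and the two one-sided values of $dg/du$ agree.

Thus, throughout $(z_L,z_R]$, $u$ is locally an isometry and $dg/du$ is locally $27\epsilon^{-2}$-Lipschitz. Both properties extend to all of $I=[z_L,z_R]$. Since $|u|\le1/2$, the length of $I$ is at most one.

Choose the witnesses at interior points arbitrarily. Each chosen witness points along $I$ in at least one direction, so the last assertion follows from Lemma C.2(3). ∎

### C.4 Proof of Theorem 4.2

**Testing a point.** To test $x$, estimate $\nabla f_e(x)$ to accuracy $\epsilon$. Project the estimate onto the segment $\{\nabla a_0(x)+\mu\nabla u(x):|\mu|\le1\}$. This gives $\hat\mu$ with
$$|\hat\mu-\mu_e(x)|\,\|\nabla u(x)\|\le\epsilon.\tag{13}$$
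If $\|x_{\hat\mu}-x\|\le4\epsilon$, return $x$, which is $6\epsilon$-stationary. Otherwise the test fails.

**First bisection.** Start with $J=I$, and test $x=x(z)$ at the midpoint $z$ of $J$. If the test fails, every $\mu$ between $\hat\mu$ and $\mu_e(x)$ moves $x$. By continuity and Lemma C.2(1), the corresponding points $x_\mu$ all lie in one branch. We thus know a side of $z$ on which $\phi+g$ is initially smaller. Keep that half of $J$. After $O(\log(1/\epsilon))$ failures, $|J|\le\epsilon^3/27$, so $\psi$ varies by at most $\epsilon$ on $J$.

Let $z^*$ minimize $\phi+g$ on $J$. It is not an endpoint created by bisection, so every branch into which $x(z^*)$ points begins inside $J$. By parts 1 and 2 of Lemma C.2, $x(z^*)$ is tight and is not moved by $\mu^*=\psi(z^*)$.

**Second bisection.** Let $V$ be the set of $\mu\in[-1,1]$ for which some tight $x(z)$ with $z\in J$ is not moved by $\mu$. The algorithm knows $V$, and $\mu^*\in V$. Choose an $\epsilon$-net $V'\subset V$ of size $O(1/\epsilon)$, together with one such witness for each of its elements. Some $\mu^\circ\in V'$ is within $\epsilon$ of $\mu^*$.

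Test the witness $x$ attached to the median $\mu$ of the remaining elements. By Lemma C.3, $|\mu_e(x)-\mu^\circ|\le2\epsilon$. Since $\|\nabla u\|\le1$, (13) gives
$$|\hat\mu-\mu^\circ|\,\|\nabla u(x)\|\le3\epsilon.$$
If the test fails, then $|\hat\mu-\mu|\,\|\nabla u(x)\|>3\epsilon$, because $\mu$ does not move $x$. Hence $\mu^\circ$ lies strictly on the same side of $\mu$ as $\hat\mu$. We discard half of the elements while keeping $\mu^\circ$. So a test succeeds within $O(\log(1/\epsilon))$ rounds.

Without noise, each test costs one query. With noise, use Appendix A.1 with failure probability of order $1/\log(1/\epsilon)$ per test. This proves both upper bounds.

**Lower bound.** Take $\Omega=I_\emptyset=[0,1]$. Let $I_{\nu-}$ and $I_{\nu+}$ be the second and fourth fifths of $I_\nu$. Let $N$ be the largest integer with $5^{-N}\ge100\epsilon$.

For $s\in\{\pm1\}^N$, take the piecewise linear function with value $5^{-j}\epsilon$ at both endpoints of $I_{s_{\le j}}$, for $0\le j\le N$, and value zero at the midpoint of $I_s$. Extend it linearly outside $[0,1]$. It decreases towards that midpoint, with slopes of magnitude between $4\epsilon/3$ and $4\epsilon$.

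Let $f^s$ be its average over centered windows of length $8\epsilon$. Then $f^s$ is 1-smooth, and A.2 holds with $\Delta=0$ for the objectives $1/2\pm4\epsilon\theta$.

The window at $\theta$ meets at most one interval at each level. Let $b(\theta)$ be the label of the deepest interval it meets, padded with $+$ signs. If $b(\theta)$ and $s$ have a common prefix of length exactly $\ell<N$, the window misses $I_{s_{\le\ell+1}}$. The value and gradient at $\theta$ are then determined by $s_{\le\ell+1}$, hence by $(\theta,\ell)$.

All values and gradients are $O(\epsilon)$. Every $\epsilon$-stationary point is within $4\epsilon$ of the midpoint of $I_s$, so it has $b(\theta)=s$. Lemma A.1 applies with $\rho=O(\epsilon)$ and $N=\Theta(\log(1/\epsilon))$, and gives $\Omega(n_\epsilon)$. ∎
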